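\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Load}{\mathit{Load}}
\newcommand{\Read}{\mathit{Read}}

\begin{document}
\title{Differential Privacy of Iterative Synchronous Consensus is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private iterative consensus, agents repeatedly average values masked with Laplace noise, so that they agree in the limit while their initial values remain differentially private. Huang, Mitra and Dullerud, who introduced this mechanism, asked for automated verification and synthesis of differential privacy in feedback systems. We show that both problems are undecidable already for their own mechanism, which is linear and never branches, when the adversary is one honest but curious participant.

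First, we identify the exact privacy level with the value of an $\ell_1$ optimal control problem. Next, we prove that no algorithm decides whether the mechanism is $1$-differentially private on a given undirected, unweighted graph, although the level can be computed to any precision. Finally, we prove that when the graph may switch within a finite list, the level cannot be approximated within any constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks whether the privacy of a consensus protocol can be checked by machine. A group of $N$ clients, each holding a private number, communicates over a graph. In every round a client adds noise to its state, sends the result to its neighbors, and moves toward the average of the messages in its neighborhood. Huang, Mitra and Dullerud~\cite{HMD} proposed this mechanism, with Laplace noise of scale $cq^t$ in round $t$. They proved that it is $\epsilon$-differentially private over an infinite horizon for
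\begin{equation}
\label{eq:hmd}
\epsilon=\frac{q}{c\,(q+\sigma_m-1)},
\end{equation}
where $\sigma_m$ is the smallest step size of any client. Their paper ends with the challenge of extending automated verification of privacy to feedback systems and to synthesis.

The bound~\eqref{eq:hmd} holds against an intruder who reads every message, and it does not depend on the graph. A curious participant hears only its neighbors, so the network may protect the other clients much better than~\eqref{eq:hmd} suggests. Measuring this gain is the purpose of network differential privacy~\cite{CB,Muff}. It is also about the simplest verification problem that a feedback system can pose. The dynamics are linear, the noise is independent and additive, and the control flow does not depend on the data. We show that the problem is nevertheless unsolvable.

In Section~\ref{sec:exact} we find the exact privacy level. The proof of~\eqref{eq:hmd} matches executions from adjacent initial states by shifting the noise. We prove that this method is complete: the least valid $\epsilon$ is the cost of the cheapest shift that the adversary cannot see. It follows that~\eqref{eq:hmd} is exact when all messages are read, and that on a fixed graph the level can be computed to any precision.

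In Section~\ref{sec:fixed} we prove that it is undecidable whether the mechanism is $1$-differentially private against one curious client on a given graph (Theorem~\ref{thm:fixed}). The mechanism is not modified in any way. A counter machine is encoded in the edges of the graph, and a shift meets the privacy budget only if it traces an infinite run of the machine.

In Section~\ref{sec:switch} we let the graph change from round to round within a finite list of connected graphs. Here even approximation fails. For every integer $K\ge4$, among instances on which~\eqref{eq:hmd} equals $K$, no algorithm separates those with privacy level at most $2$ from those with level at least $K-1$ (Theorem~\ref{thm:switch}). Thus any sound and terminating privacy accountant misses almost the whole benefit of the network on some inputs.

Section~\ref{sec:prelims} contains the definitions. Section~\ref{sec:discussion} draws consequences for proof systems and synthesis. Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:conclusion} lists open questions.

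\section{Preliminaries}
\label{sec:prelims}

We write $[N]=\{1,\dots,N\}$, $e_i$ for the $i$th unit vector, and $\one$ for the all-ones vector. Inequalities between vectors and the positive part $(\cdot)_+$ are coordinatewise. For a real sequence $f(0),f(1),\dots$ we put $\|f\|=\sum_{t\ge0}|f(t)|$ and, if this is finite, $\hat f=\sum_{t\ge0}f(t)$. The distribution $Lap(b)$ has density $e^{-|x|/b}/(2b)$.

\subsection{Problem Statement}

A \emph{schedule} is a sequence $G(0),G(1),\dots$ of connected simple undirected graphs on the clients $[N]$. Let $\Nb_t[i]$ consist of $i$ and its neighbors in $G(t)$. The mechanism has rational parameters $c>0$ and $q,\sigma_1,\dots,\sigma_N\in(0,1)$. As in~\cite{HMD}, we require $q>1-\sigma_m$, where $\sigma_m=\min_i\sigma_i$. In round $t$:
\begin{enumerate}[(i)]
\item Client $i$ draws an independent $\eta_i(t)\sim Lap(cq^t)$ and sends $x_i(t)=\theta_i(t)+\eta_i(t)$ to its neighbors.
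\item It then sets
\begin{equation}
\label{eq:mech}
\theta_i(t+1)=(1-\sigma_i)\theta_i(t)+\frac{\sigma_i}{|\Nb_t[i]|}\sum_{j\in\Nb_t[i]}x_j(t).
\end{equation}
\end{enumerate}
For a constant schedule this is the distributed mechanism of~\cite{HMD}.

One client $o$ is curious. It follows the protocol and knows the schedule. Its \emph{observation} is
\[
Y=\big(x_j(t):\ t\ge0,\ j\in\Nb_t[o]\big).
\]
Its own states and noise values are functions of $Y$ and $\theta_o(0)$.

\begin{definition}[Privacy Level]
For a client $v\ne o$, let $\epsilon_v$ be the least $\epsilon\ge0$ such that
\[
\Pr\nolimits_{\theta}[Y\in Obs]\le e^{\epsilon|\delta|}\Pr\nolimits_{\theta+\delta e_v}[Y\in Obs]
\]
for all initial states $\theta\in\reals^N$, all $\delta\in\reals$ and all measurable sets $Obs$. The \emph{privacy level} is $\epsilon^*=\max_{v\ne o}\epsilon_v$. The mechanism is $\epsilon$-differentially private against $o$ if $\epsilon^*\le\epsilon$.
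\end{definition}

\begin{definition}[Switching Network]
For a finite list $\mathcal G$ of connected graphs on $[N]$, the privacy level $\epsilon^*(\mathcal G)$ is the supremum of $\epsilon^*$ over all schedules with values in $\mathcal G$.
\end{definition}

\section{The Exact Privacy Level and its Computation}
\label{sec:exact}

Define the \emph{inertia} and the \emph{gain} of client $i$ by
\[
\rho_i=\frac{1-\sigma_i}{q}\in(0,1),\qquad g_i(t)=\frac{\sigma_i}{q\,|\Nb_t[i]|}=\frac{1/q-\rho_i}{|\Nb_t[i]|}.
\]
Suppose that $\theta_v(0)$ is increased by $1$ and each noise vector $\eta(t)$ by $q^tU(t)$. By~\eqref{eq:mech}, the states and the messages increase by $q^t\Theta(t)$ and $q^tX(t)$, where
\begin{equation}
\label{eq:shift}
\begin{gathered}
\Theta(0)=e_v,\qquad U(t)=X(t)-\Theta(t),\\
\Theta_i(t+1)=\rho_i\Theta_i(t)+g_i(t)\sum_{j\in\Nb_t[i]}X_j(t).
\end{gathered}
\end{equation}
Each of the sequences $X$ and $U$ determines the other causally. We take $X$ as the free variable.

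\begin{definition}[Cover]
A \emph{cover} for $v$ is a sequence $X(t)\in\reals^N$ with $X_j(t)=0$ whenever $j\in\Nb_t[o]$. With $U$ given by~\eqref{eq:shift}, client $i$ \emph{pays} $\|U_i\|$, and the \emph{cost} of the cover is $\sum_i\|U_i\|$. We write $V_T$ for the minimum of $\sum_{t\le T}\|U(t)\|_1$ over all covers for $v$.
\end{definition}

If $X(t)=0$ for all $t\ge T$, we say that the cover \emph{falls silent} at time $T$. From then on $\Theta_i$ decays by the factor $\rho_i$, so client $i$ pays a further $|\Theta_i(T)|/(1-\rho_i)$. In particular, the cover $X=0$ costs $1/(1-\rho_v)$.

\subsection{Analysis}

\begin{lemma}[Exact Level]
\label{lem:exact}
For every schedule and every $v\ne o$, a cover of minimum cost exists. Its cost equals $\sup_TV_T=c\,\epsilon_v$.
\end{lemma}

\begin{proof}
Fix $T$. Let $\xi$ be the vector of the $N(T+1)$ independent $Lap(1)$ variables $\eta_i(t)/(cq^t)$, $t\le T$. Let $Y_T$ be the vector of observed values $x_j(t)/(cq^t)$, $t\le T$. By linearity, the initial states $\theta$ and $\theta'=\theta+c\delta e_v$ give
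\[
Y_T=b+H\xi\qquad\text{and}\qquad Y_T=b+\delta a+H\xi,
\]
respectively, where $a$ and $H$ do not depend on $\theta$ or $\delta$. A vector $U=(U(0),\dots,U(T))$ comes from a cover exactly when $a+HU=0$.

Choose such a $U$ with $\|U\|_1=V_T$. Then $b+H\xi=b+\delta a+H(\xi+\delta U)$. Translation by $\delta U$ changes the density of $\xi$ by a factor of at most $e^{|\delta|V_T}$. So the privacy inequality holds with $\epsilon=\sup_TV_T/c$ for every event that depends on finitely many rounds. These events form an algebra, and the monotone class theorem extends the inequality to all measurable sets. Hence $c\,\epsilon_v\le\sup_TV_T$.

For the converse, let $\delta>0$ and consider the event
\[
Y_T\in\{b+\delta a+H\zeta:\ \|\zeta\|_1\le1\}.
\]
From $\theta'$ it has probability at least $p_0=\Pr[\|\xi\|_1\le1]>0$. From $\theta$ it implies $a+H(\zeta-\xi)/\delta=0$ for some such $\zeta$, and therefore $\|\xi\|_1\ge\delta V_T-1$. For $0<\lambda<1$, the privacy inequality and Markov's inequality for $e^{\lambda\|\xi\|_1}$ give
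\[
p_0\le e^{c\,\epsilon_v\delta}\,(1-\lambda)^{-N(T+1)}\,e^{-\lambda(\delta V_T-1)}.
\]
Letting $\delta\to\infty$ and then $\lambda\to1$ yields $c\,\epsilon_v\ge V_T$.

Finally, the minimizers $U$ for the different horizons have norm at most $1/(1-\rho_v)$. A subsequence converges coordinatewise. Each constraint involves finitely many coordinates, so the limit comes from a cover. By Fatou's lemma this cover costs at most $\sup_TV_T$, and no cover costs less.
\end{proof}

The cover $X=0$ is the bijection of~\cite{HMD}. It gives
\begin{equation}
\label{eq:trivial}
\epsilon_v\le\frac1{c\,(1-\rho_v)}=\frac{q}{c\,(q+\sigma_v-1)}.
\end{equation}
The proof of Lemma~\ref{lem:exact} applies to any set of observed messages. If all messages are observed, $X=0$ is the only cover, and~\eqref{eq:trivial} is an equality.

\begin{lemma}[Approximation]
\label{lem:approx}
For a constant schedule, $\epsilon^*$ can be computed to any prescribed precision.
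\end{lemma}

\begin{proof}
Fix $v$. The numbers $V_T$ are values of rational linear programs, and they increase to $c\,\epsilon_v$. It remains to find convergent upper bounds.

Write~\eqref{eq:shift} as $\Theta(t+1)=A\Theta(t)+BU(t)$. Let $C$ be the projection onto the observed coordinates, and let $\mathcal K=\bigcap_{k<N}\ker CA^k$. By the Cayley--Hamilton theorem, $\mathcal K$ is invariant under $A$. Let $V_T^+$ be the minimum over covers of
\[
\sum_{t<T}\|U(t)\|_1+\frac{\operatorname{dist}_{\ell_1}(\Theta(T),\mathcal K)}{1-\max_i\rho_i}.
\]
This is again a linear program. If $\Theta(T)=y+y'$ with $y\in\mathcal K$, continue the cover by $X(T+k)=A^ky$. Then $U_i(T+k)=-\rho_i^ky'_i$, so $V_T^+\ge c\,\epsilon_v$.

Along an optimal cover, $U(t)\to0$ and $C\Theta(t)=-CU(t)\to0$. Therefore $CA^k\Theta(t)\to0$ for each $k$, and the distance from $\Theta(t)$ to $\mathcal K$ tends to $0$. Thus $V_T^+\to c\,\epsilon_v$. The algorithm increases $T$ until $V_T^+-V_T$ is small enough.
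\end{proof}

\section{A Fixed Network}
\label{sec:fixed}

\begin{theorem}[Undecidability]
\label{thm:fixed}
Given a connected graph, a client $o$ and rational parameters with $q>1-\sigma_m$, it is undecidable whether the mechanism is $1$-differentially private against $o$. The problem is $\Pi^0_1$-complete, even if every client is within distance two of $o$ and all clients but one have the same step size.
\end{theorem}

We reduce from two-counter machines. Each instruction of such a machine is of one of three kinds: increment a counter and jump; test a counter, decrement it if it is positive, and jump according to the outcome; or halt. Whether a machine started with empty counters runs forever is $\Pi^0_1$-complete~\cite{Minsky}. We first express this property by linear constraints, and then realize the constraints by a graph.

\begin{lemma}[Simulation]
\label{lem:sim}
From a two-counter machine one can compute matrices $P,Q\in\ints^{k\times m}$ and an integer $M\ge2$ with the following property. The machine runs forever if and only if some sequence $u(t)\in\reals^m$, with $u(-1)=0$, satisfies for all $t\ge0$
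\begin{equation}
\label{eq:normal}
u(t)\ge0,\quad u_1(t)=2^{-t},\quad \one\cdot u(t)=Mu_1(t),\quad Pu(t)=Qu(t-1).
\end{equation}
\end{lemma}

\begin{proof}
All sequences in this proof vanish at $t=-1$. Let $d(0)=1$ and $d(t)=0$ for $t\ge1$, and let $r(t)=2^{-t}$ for $t\ge0$.

\emph{Step 1: a piecewise linear recurrence.} Take a variable $w_a$ for each counter $a$, a flag $f_j$ for each instruction $j$, and two more variables $s_j,s'_j$ for each test $j$. Update them simultaneously as follows.
\begin{compactitem}
\item Add to $w_a$ the flags of the increments of $a$, subtract the flags of the tests of $a$, and take the positive part.
\item For a test $j$ of counter $a$, set $s_j$ to $(f_j)_+$ and $s'_j$ to $(f_j-w_a)_+$.
\item Set $f_l$ to the positive part of the sum of the following terms: $f_j$ for each increment $j$ that jumps to $l$; $s'_j$ for each test $j$ whose zero branch is $l$; and $s_j-s'_j$ for each test $j$ whose other branch is $l$.
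\end{compactitem}
Start with the flag of the first instruction equal to $1$ and everything else $0$. The update then executes an increment in one step and a test in two. It has the form
\begin{equation}
\label{eq:relu}
z(t)=\big(Az(t-1)+d(t)e_1\big)_+,\qquad z(t)\in\reals^n,
\end{equation}
where we let $z_n$ be the flag of the halt instruction. The machine runs forever exactly when $z_n(t)=0$ for all $t$. Multiplying $A$ by $\gamma>0$ multiplies $z(t)$ by $\gamma^t$. So we may take $A$ rational with absolute column sums at most $1/4$, and then $\|z(t)\|_1\le4^{-t}$.

\emph{Step 2: linear inequalities.} Consider nonnegative sequences $z(t),p(t)\in\reals^n$ and $\beta(t)\in\reals$ such that, for all $t\ge0$,
\begin{align}
&z(t)\ge Az(t-1)+d(t)e_1,\qquad z_n(t)\le0,\label{eq:primal}\\
&p(t-1)\le\one+A^Tp(t),\qquad p(t)\le2\cdot\one,\label{eq:dual}\\
&\beta(t)+\one\cdot z(t-1)\le\beta(t-1)+2d(t),\label{eq:budget}\\
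&\beta(t)\le r(t)p_1(t)+2r(t)-2d(t).\label{eq:gap}
\end{align}
We claim that they exist exactly when the machine runs forever. For summable $z$ and bounded $p$, expanding the right side shows that
\begin{equation}
\label{eq:identity}
\begin{aligned}
\sum_{t\ge0}\one\cdot z(t)-p_1(0)={}&\sum_{t\ge0}\big(\one+A^Tp(t+1)-p(t)\big)\cdot z(t)\\
&+\sum_{t\ge0}p(t)\cdot\big(z(t)-Az(t-1)-d(t)e_1\big).
\end{aligned}
\end{equation}

Suppose the sequences exist. By~\eqref{eq:budget} and~\eqref{eq:gap}, $\sum_t\one\cdot z(t)\le\beta(0)\le p_1(0)$. Every product of coordinates on the right of~\eqref{eq:identity} is nonnegative, so all of them vanish. If $z_i(t)>0$, the first sum gives $p_i(t)=1+(A^Tp(t+1))_i\ge1/2$. The second sum then gives $z_i(t)=(Az(t-1)+d(t)e_1)_i$. Together with~\eqref{eq:primal}, this shows that $z$ obeys~\eqref{eq:relu} and that $z_n=0$.

Conversely, suppose the machine runs forever, and let $z$ obey~\eqref{eq:relu}. The equations
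\[
p_i(t)=\begin{cases}1+(A^Tp(t+1))_i&\text{if }z_i(t)>0,\\0&\text{otherwise}\end{cases}
\]
define a contraction, in the supremum norm, of the sequences with entries in $[0,2]$. Its fixed point satisfies~\eqref{eq:dual} and makes the right side of~\eqref{eq:identity} zero. Put $\beta(t)=\sum_{s\ge t}\one\cdot z(s)$. Then $\beta(0)=p_1(0)$ and $\beta(t)\le2r(t)$, so~\eqref{eq:budget} and~\eqref{eq:gap} hold.

\emph{Step 3: the form~\eqref{eq:normal}.} Let $u$ have the coordinates $u_1=r$, $d$, $z$, $rp$ and $\beta$. The equation $2d(t)=2r(t)-r(t-1)$ defines $d$. After~\eqref{eq:dual} is multiplied by $r(t)$, all the inequalities are homogeneous and linear in $u(t)$ and $u(t-1)$, with constant rational coefficients. Give each a nonnegative slack coordinate and clear denominators. This defines $P$ and $Q$.

In the solution built in Step 2, every coordinate, including the slacks, is at most a computable multiple of $r(t)$. Let $M$ exceed the sum of these multiples. Add a last coordinate, with zero columns in $P$ and $Q$, to make up the total $Mr(t)$.
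\end{proof}

\paragraph{Parameters and monitors.}
Here and in Section~\ref{sec:switch}, $J$ is a large integer and $v$ is a distinguished client. We take $q=1/(J+\frac16)$ and $\sigma_i=Jq$ for $i\ne v$, so that
\begin{equation}
\label{eq:params}
\rho_i=\tfrac16,\qquad g_i(t)=J/|\Nb_t[i]|\qquad(i\ne v).
\end{equation}
A \emph{monitor} of a set $S$ of clients is an additional client whose neighbors are $o$ and the members of $S$. Write $X_S=\sum_{a\in S}X_a$. A monitor is observed, so it pays the norm of its own sequence $\Theta$. That sequence starts at $0$ and obeys $\Theta(t+1)-\frac16\Theta(t)=\frac{J}{|S|+2}X_S(t)$. Hence a monitor pays nothing if $X_S=0$, and in general it pays at least
\begin{equation}
\label{eq:monitor}
\frac{6J}{7(|S|+2)}\,\|X_S\|.
\end{equation}

\paragraph{The graph.}
Let $P_j,Q_j$, $j\in[k]$, be the rows of the matrices in Lemma~\ref{lem:sim}, and put $P_0=e_1$ and $Q_0=0$. Let $B\ge2$ be an integer that is at least $M$ times every absolute entry of $3Q-2P$. The graph consists of $o$, monitors, and the following \emph{hidden} clients. Each hidden client $a$ has a label $\ell_a\in\ints^m$, used only in describing and analyzing the graph.
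\begin{compactitem}
\item \emph{Triangles.} For $j=0,\dots,k$ there are three mutually adjacent clients: an apex $a_j$ with label $P_j$, and two wings $b_j^\pm$ with labels $3Q_j-P_j\pm Be_1$. Their labels add up to $6Q_j-P_j$. The distinguished client is $v=a_0$.
\item \emph{Cells.} For each $i\in[m]$ there are $L$ disjoint edges, called cells, whose two ends have labels $e_i$ and $-e_i$. Here $L\ge M$ bounds the absolute entries of the triangle labels.
\end{compactitem}
There are no other edges between hidden clients. The monitored sets are these:
\begin{enumerate}[(i)]
\item Each pair of cell clients with opposite labels has $6J$ monitors.
\item For each triangle client $a$, choose a set $S_a$ consisting of $a$ and of cell clients whose labels add up to $-\ell_a$. It has $6J-3$ monitors if $a\ne v$, and $2J-3$ monitors if $a=v$.
\item One set of cell clients whose labels add up to $\one-Me_1$ has one monitor.
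\end{enumerate}
Every client is within distance two of $o$. Cell clients have gain at most $1/6$, and triangle clients other than $v$ have gain exactly $1/6$. The closed neighborhood of $v$ has $2J$ members. Put $\tau=5/(12J+6)$ and $\sigma_v=1-q(1-\tau)$. Then
\[
\rho_v=1-\tau,\qquad g_v=\frac{J+\frac16-1+\tau}{2J}=\frac12-\tau.
\]
Finally, let $R=2LM+2B(k+1)$ and $c=2R$. Neither $R$ nor the family of monitored sets depends on $J$.

\subsection{Analysis}

Monitors have $X=0$. So for a hidden client, the sum in~\eqref{eq:shift} runs only over its own cell or triangle.

\begin{lemma}[Privacy]
\label{lem:yes}
If~\eqref{eq:normal} has a solution, then $v$ has a cover of cost $2R$.
\end{lemma}

\begin{proof}
Put $X_a(t)=\ell_a\cdot u(t)$ for hidden $a$. Every monitored set has $X_S=0$, so neither the monitors nor $o$ pay anything. The two values of $X$ in a cell cancel, so cell clients have $\Theta_a=0$. In round $t$ they pay $2L\,\one\cdot u(t)=2LMu_1(t)$ in total.

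For $j\ge1$, the three clients of triangle $j$ share one sequence $\Theta$, with $\Theta(0)=0$ and
\begin{equation}
\label{eq:triangle}
\Theta(t+1)=\tfrac16\Theta(t)+\tfrac16(6Q_j-P_j)\cdot u(t).
\end{equation}
By~\eqref{eq:normal} and induction, $\Theta(t)=P_j\cdot u(t)$. So the apex pays nothing, and the wings have $U=(3Q_j-2P_j)\cdot u\pm Bu_1$. By the choice of $B$, one of these values is nonnegative and the other is nonpositive. The two wings therefore pay $2Bu_1(t)$ in round $t$.

In triangle $0$ the values of $X$ add up to $-u_1$. Since $\rho_v-g_v=1/2$, induction gives $\Theta_v(t)=2^{-t}=X_v(t)$, so $v$ pays nothing. The wings share a sequence $\Theta$ that obeys~\eqref{eq:triangle} with $j=0$, and induction gives $|\Theta(t)|\le u_1(t)$. They have $U=-u_1-\Theta\pm Bu_1$. As $B\ge2$, they also pay $2Bu_1(t)$ in round $t$.

The total cost is $R\sum_tu_1(t)=2R$.
\end{proof}

\begin{lemma}[Rigidity]
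\label{lem:no}
One can compute $J$ such that, if $v$ has a cover of cost at most $2R$, then~\eqref{eq:normal} has a solution.
\end{lemma}

\begin{proof}
Let $X$ be a cover of finite cost, and let $E=\sum_S\|X_S\|$, the sum being over the monitored sets. Constants in $O(\cdot)$ are computable from $P,Q,M$ and do not depend on $J$ or $X$. If $s_0$ is the largest size of a monitored set, then by~\eqref{eq:monitor} the monitors pay at least $6JE/(7(s_0+2))$. In particular $E$ is finite.

For each $i$, fix a cell client with label $e_i$ and call its sequence $u_i$. By the sets of type (i), $X_a-\ell_a\cdot u$ is a signed sum of at most two sequences $X_S$ for every cell client $a$. The sets of types (ii) and (iii) then give
\begin{equation}
\label{eq:near}
\|X_a-\ell_a\cdot u\|=O(E)\ \text{ for every hidden }a,\qquad \|\one\cdot u-Mu_1\|=O(E).
\end{equation}

\emph{Cells.} Each cell is a monitored set. So a cell client has $\|\Theta_a\|\le E/5$, because its inertia is $1/6$ and its gain is at most $1/6$. Thus $X_a=U_a+\Theta_a$ is summable. It follows that $u$ is summable, and by~\eqref{eq:near} so are all the sequences $X_a$ and $\Theta_a=X_a-U_a$. Let $Z=\sum_{i,t}(-u_i(t))_+$. The cell clients pay at least
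\[
2L\sum_i\|u_i\|-O(E)=2L\sum_i\hat u_i+4LZ-O(E)\ge2LM\hat u_1+4LZ-O(E).
\]

\emph{Wings.} The two wings of a triangle have the same sequence $\Theta$. Together they pay at least
\[
\|U_{b_j^+}-U_{b_j^-}\|=\|X_{b_j^+}-X_{b_j^-}\|\ge2B\hat u_1-O(E).
\]
So cells and wings pay at least $R\hat u_1+4LZ-O(E)$ in all.

\emph{The client $v$.} Summing~\eqref{eq:shift} over $t$ and using~\eqref{eq:near} gives
\[
\tau\hat\Theta_v=1-(\tfrac12-\tau)\hat u_1+O(E).
\]
Also $\hat\Theta_v=\hat u_1-\hat U_v+O(E)$. Hence $\hat u_1\ge2-2\tau\|U_v\|-O(E)$.

Adding the payments, the cost is at least
\[
2R+4LZ+(1-2R\tau)\|U_v\|+\sum_{j=1}^k\|U_{a_j}\|+\Big(\frac{6J}{7(s_0+2)}-O(1)\Big)E.
\]
Choose $J\ge2$ so large that both coefficients in parentheses are positive. A cover of cost at most $2R$ then has $Z=E=0$, and $U=0$ at every apex.

So $u\ge0$, $\one\cdot u=Mu_1$, and $X_a=\ell_a\cdot u$ for every hidden $a$. From $\Theta_v=X_v=u_1$ we get $u_1(0)=1$ and $u_1(t+1)=(\rho_v-g_v)u_1(t)=u_1(t)/2$. For $j\ge1$ we have $\Theta_{a_j}=P_j\cdot u$. Thus $P_j\cdot u(0)=0$, and~\eqref{eq:triangle} gives $P_j\cdot u(t+1)=Q_j\cdot u(t)$. This is~\eqref{eq:normal}.
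\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By~\eqref{eq:trivial}, every client $i\ne v,o$ has $\epsilon_i\le6/(5c)<1$. By Lemma~\ref{lem:exact}, $\epsilon_v\le1$ exactly when $v$ has a cover of cost at most $c=2R$. By Lemmas~\ref{lem:sim}, \ref{lem:yes} and~\ref{lem:no}, this happens exactly when the machine runs forever. The problem lies in $\Pi^0_1$ because $\epsilon^*\le1$ is equivalent to $V_T\le c$ for all $T$ and all clients other than $o$.
\end{proof}

\section{A Switching Network}
\label{sec:switch}

By Lemma~\ref{lem:approx}, a designer who accepts a small safety margin can avoid Theorem~\ref{thm:fixed}. When the graph changes over time, no margin is enough.

\begin{theorem}[Inapproximability]
\label{thm:switch}
Fix an integer $K\ge4$. Consider switching networks $\mathcal G$ with one curious client and with parameters for which the bound~\eqref{eq:hmd} equals $K$. No algorithm distinguishes the case $\epsilon^*(\mathcal G)\le2$ from the case $\epsilon^*(\mathcal G)\ge K-1$. In particular, no algorithm approximates $\epsilon^*(\mathcal G)$ within a constant factor.
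\end{theorem}

A \emph{probabilistic automaton} consists of rational column-stochastic $n\times n$ matrices $P_1,\dots,P_k$ and a set $F\subseteq[n]$. It accepts the word $j_1\dots j_r$ with probability $\sum_{i\in F}(P_{j_r}\cdots P_{j_1}e_1)_i$. We use the following theorem of Condon and Lipton~\cite{CL}, in the form given in~\cite{MHC}.
\begin{quote}
For every fixed $\alpha\in(0,1/2)$, no algorithm distinguishes automata that accept some word with probability greater than $1-\alpha$ from automata that accept every word with probability at most $\alpha$.
\end{quote}
We take $\alpha=1/(8K)$. In our network, a small change in one message of a neighbor $s$ can cancel the change in the state of $v$. The network can record that message and pass it through the automaton. The curious client detects the change only if some word is accepted with substantial probability.

\paragraph{The core.}
Let $c=1$, use the parameters~\eqref{eq:params}, and choose $\sigma_v$ so that $\rho_v=1-1/K$. Then~\eqref{eq:hmd} equals $K$. Every graph of the list contains a path $o,v,s,s'$, and $v$ has no other neighbors. So $g_v=(J+\frac16-\rho_v)/3$. Put
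\[
h=\rho_v/g_v,\qquad L=\lceil7Kg_v\rceil,
\]
and choose $T$ with $\sum_{t=0}^T\rho_v^t\ge K-1$. For large $J$ we have $h\le1/5$ and $Lh\le8K$. The set $\{s,s'\}$ has the same $JL$ monitors in every graph, so $s$ and $s'$ have gain at most $1/L$.

\paragraph{Banks.}
A \emph{bank} consists of groups $i^+$ and $i^-$ of $L$ clients each, for $i\in[2n]$. Let $\Gamma$ be a diagonal matrix with positive rational entries $\gamma_i$. Let $B$ be a symmetric integer matrix with $B_{ii}\le1$, and $B_{ij}\ge0$ for $i\ne j$. We \emph{wire} the bank for $W=\frac16I+\Gamma B$ as follows.
\begin{compactitem}
\item For $i\ne j$, join $i^+$ to $j^+$, and $i^-$ to $j^-$, by $B_{ij}$-regular bipartite graphs.
\item Join $i^+$ to $i^-$ by a $(1-B_{ii})$-regular bipartite graph.
\item Match the clients of $i^+$ with those of $i^-$. Give each matched pair monitors until both members have closed neighborhoods of size $J/\gamma_i$, and hence gain $\gamma_i$. The count includes any edge to $o$, $s$ or $s'$ specified below.
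\end{compactitem}
For finitely many pairs $(\Gamma,B)$ this is possible, with at least one monitor per matched pair, if $J$ is large and suitably divisible.

For a vector $X$ on the bank, put $\bar X_i=\frac1{2L}(X_{i^+}-X_{i^-})$, where subscripts denote sums over the groups. Define $\bar\Theta$ and $\bar U$ in the same way. If the bank has no edges to $s$ or $s'$, summing~\eqref{eq:shift} over the groups gives
\begin{equation}
\label{eq:bank}
\bar\Theta(t+1)=\tfrac16\bar\Theta(t)+\Gamma B\bar X(t)=W\bar\Theta(t)+(W-\tfrac16I)\bar U(t).
\end{equation}
Call $X$ \emph{balanced} if it equals $\pm\bar X_i$ on every client of $i^\pm$. A balanced $X$ sums to zero on every matched pair. If $X(t)$ and $\Theta(t)$ are balanced, so is $\Theta(t+1)$.

Let $\beta=\alpha/n$. We use the matrices $0$, $I$, and
\[
W_0=\begin{pmatrix}0&I\\ \beta I&0\end{pmatrix},\qquad
W_j=\begin{pmatrix}0&\beta P_j^T\\ P_j&0\end{pmatrix}\quad(j\in[k]).
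\]
All have $\ell_1$ operator norm at most $1$, and the blocks containing $\beta$ have norm at most $\alpha$. All can be wired. For $0$, take $\Gamma=\frac16I$ and $B=-I$. For $I$, take $\Gamma=\frac56I$ and $B=I$. For the others, let $m$ be a common denominator of $1/6$ and the entries of the $P_j$. Take $\Gamma=\frac1m\operatorname{diag}(I,\beta I)$ for $W_0$ and $\Gamma=\frac1m\operatorname{diag}(\beta I,I)$ for $W_j$. Since $1/\beta$ is an integer, $B=\Gamma^{-1}(W-\frac16I)$ has the required form in both cases.

\paragraph{The list.}
There are $T$ banks, numbered $0,\dots,T-1$. The list $\mathcal G$ contains the following graphs.
\begin{enumerate}[(i)]
\item In $G_j$, for $0\le j\le k$, every bank is wired for $W_j$.
\item In $\Load_b$, for $0\le b<T$, bank $b$ is wired for $0$ and the other banks for $I$. Client $s$ is joined to all of group $1^+$ of bank $b$, and $s'$ to all of group $1^-$.
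\item In $\Read$, every bank is wired for $0$. Client $o$ is joined to all clients in the groups $i^\pm$, $i\in F$, of every bank.
\end{enumerate}
Monitors that a graph does not need are joined only to $o$. All the graphs are then connected and have the same vertex set. Under $\Load_b$, the right side of~\eqref{eq:bank} for bank $b$ has the additional term
\begin{equation}
\label{eq:load}
\tfrac1{12}\big(X_s(t)-X_{s'}(t)\big)e_1.
\end{equation}

\subsection{Analysis}

\begin{lemma}[Privacy]
\label{lem:low}
If every word is accepted with probability at most $\alpha$, then $\epsilon^*(\mathcal G)\le2$.
\end{lemma}

\begin{proof}
Fix a schedule. By~\eqref{eq:trivial}, clients other than $v$ have level at most $6/5$. We build a cover for $v$.

Let $X_s(0)=-h$ and $X_{s'}(0)=h$, with all other entries of $X(0)$ zero. For $t\ge1$ let $X(t)$ vanish outside the banks. Round $0$ costs $1+2h\le7/5$. Since $\Theta_v(1)=\rho_v-g_vh=0$, client $v$ pays nothing later. If $G(0)$ is not a loading graph, then $\Theta(1)=0$, and the cover falls silent at no further cost.

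Suppose $G(0)=\Load_b$. Then $\Theta(1)$ is supported on bank $b$, where it is balanced with $\bar\Theta(1)=-\frac h6e_1$. Let $t_1\ge1$ be the first later round that uses $\Load_b$ or $\Read$. For $1\le t<t_1$ put $X(t)=\Theta(t)$. This is allowed, costs nothing, and keeps $\Theta$ balanced and supported on bank $b$. If $t_1=\infty$ we are done.

Otherwise $\bar\Theta(t_1)=-\frac h6y$, where $y$ is obtained from $e_1$ by applying matrices $W_j$ and $I$. The vector $y$ is nonnegative, lies in one of the two blocks, and has $\|y\|_1\le1$. If a block containing $\beta$ has acted on it, then $\|y\|_1\le\alpha$. If not, its nonzero block is the distribution of the automaton after some word. In both cases $\sum_{i\in F}y_i\le\alpha$.

If $G(t_1)=\Load_b$, put $X(t_1)=\Theta(t_1)$. The state of the bank becomes zero, and $|\Theta_s(t_1+1)|$ and $|\Theta_{s'}(t_1+1)|$ are at most $h/6$. Falling silent then costs at most $\frac65\cdot\frac h3<\frac25$.

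If $G(t_1)=\Read$, put $X(t_1)=0$ on the groups $i^\pm$ with $i\in F$, and $X(t_1)=\Theta(t_1)$ on the other groups. Then fall silent. The wiring for $0$ has no edges between different indices $i$, so the states of the other groups become zero. The groups with $i\in F$ pay at most
\[
\tfrac65\cdot2L\cdot\tfrac h6\,\alpha=\tfrac25Lh\alpha\le\tfrac25.
\]
In every case the cost is below $2$, and Lemma~\ref{lem:exact} applies.
\end{proof}

\begin{lemma}[Leakage]
\label{lem:high}
If some word is accepted with probability at least $1/2$, then $\epsilon^*(\mathcal G)\ge K-1$.
\end{lemma}

\begin{proof}
Let $j_1\dots j_r$ be such a word. Take a schedule that begins with
\[
\Load_0,\dots,\Load_{T-1},\ G_{j_1},G_0,\dots,G_{j_r},G_0,\ \Read,
\]
and let $X$ be any cover for $v$.

Bank $b$ receives the term~\eqref{eq:load} in round $b$. The matrices applied after that round and before $\Read$ map $e_1$ to $(P_{j_r}\cdots P_{j_1}e_1,\,0)$. In the $\Read$ round, $\bar X=\bar\Theta+\bar U$ vanishes on $F$. Expand $\bar\Theta$ by~\eqref{eq:bank} and sum the coordinates in $F$. Each $W$ has norm at most $1$ and each $W-\frac16I$ has norm at most $7/6$, so
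\[
\tfrac12\cdot\tfrac1{12}\,|X_s(b)-X_{s'}(b)|\le\tfrac76\sum_t\|\bar U(t)\|_1.
\]
The clients of the bank pay at least $2L\sum_t\|\bar U(t)\|_1$, and hence at least $\frac L{14}|X_s(b)-X_{s'}(b)|$. By~\eqref{eq:monitor}, the monitors of $\{s,s'\}$ pay at least $\frac L{14}\|X_s+X_{s'}\|$. With $D=\sum_{b<T}|X_s(b)|$, the banks and these monitors together pay at least $LD/7\ge Kg_vD$.

Client $v$ is observed, and
\[
\Theta_v(t)=\rho_v^t+g_v\sum_{b<t}\rho_v^{\,t-1-b}X_s(b).
\]
So $v$ pays at least $\sum_{t\le T}|\Theta_v(t)|\ge K-1-Kg_vD$. Every cover therefore costs at least $K-1$, and Lemma~\ref{lem:exact} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
The network is computable from the automaton. By Lemmas~\ref{lem:low} and~\ref{lem:high}, an algorithm separating the two cases would contradict the theorem of Condon and Lipton. An approximation within any constant factor would separate them when $K$ is large enough.
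\end{proof}

\section{Discussion on Results}
\label{sec:discussion}

By Lemma~\ref{lem:exact}, every true privacy claim about the mechanism is witnessed by a deterministic shift of the noise. The shift is an infinite object, and the next corollary shows that no system of finite certificates can replace it.

\begin{corollary}[Proof Systems]
No sound proof system with mechanically checkable proofs establishes all true claims that the mechanism on a given graph is $1$-differentially private against a given client.
\end{corollary}

\begin{proof}
Such a system would enumerate a $\Pi^0_1$-complete set.
\end{proof}

The simplest synthesis task is to choose the single number $c$. It is undecidable as well.

\begin{corollary}[Synthesis]
Given a graph, $o$, $q$, $\sigma$ and a rational $w$, it is undecidable whether some $c$ makes the mechanism $1$-differentially private against $o$ and gives the consensus value a variance of at most $w$.
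\end{corollary}

\begin{proof}
As computed in~\cite{HMD}, the consensus value has variance $\kappa c^2$, where
\[
\kappa=\frac{2\sum_i|\Nb[i]|^2}{(1-q^2)\big(\sum_i|\Nb[i]|/\sigma_i\big)^2}.
\]
Take the network of Section~\ref{sec:fixed} and $w=\kappa(2R)^2$. The accuracy requirement is then $c\le2R$. Since $\epsilon^*$ is proportional to $1/c$, a suitable $c$ exists exactly when $c=2R$ gives $\epsilon^*\le1$.
\end{proof}

Theorem~\ref{thm:switch} does not need an adversary who controls the network. Suppose the graphs are drawn independently and uniformly from $\mathcal G$ and are shown to $o$. Every finite prefix of every schedule then has positive probability. Privacy is determined by finite prefixes, as in the proof of Lemma~\ref{lem:exact}, so the level of this randomized mechanism is again $\epsilon^*(\mathcal G)$.

Both theorems concern the worst case. The networks are large and the noise decays quickly, so the results do not exclude exact formulas for structured families of graphs. Partial observation is essential, since against an intruder who reads everything the answer is~\eqref{eq:trivial}. So is the infinite horizon, since each $V_T$ is the value of a linear program.

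\section{Related Work}
\label{sec:related}

The mechanism, the privacy definition and the noise-shifting proof of the upper bound in Lemma~\ref{lem:exact} come from~\cite{HMD}. Nozari, Tallapragada and Cort\'es~\cite{NTC} showed that private consensus cannot reach the exact average, and optimized a family of linear mechanisms against an intruder who reads all messages. Privacy against the local view of a participant is studied in~\cite{CB,Muff}, which bound the privacy loss of particular protocols. Conditions for privacy in linear systems appear in~\cite{WMTS,RWYS}. To our knowledge, the decidability of the exact level has not been settled before for linear mechanisms.

Couplings and alignments of noise underlie verification tools such as~\cite{BKOZ,ZK}. Barthe et al.~\cite{BCJSV} proved that privacy is undecidable for a general language with loops and tests, and decidable for a subclass with finite inputs and outputs. Chadha, Sistla and Viswanathan~\cite{CSV} gave a decision procedure for a class of automata that add Laplace noise to unbounded streams. The closest result to Theorem~\ref{thm:switch} is due to Chistikov, Kiefer, Murawski and Purser~\cite{CKMP}. They use probabilistic automata to show that the worst likelihood ratio between labelled Markov chains cannot be approximated. In these undecidability results the reduction is free to write the program or the chain. In ours the program is the averaging rule~\eqref{eq:mech}, and the reduction chooses only the edges and four numbers.

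Converging upper and lower linear programs, as in Lemma~\ref{lem:approx}, are standard in $\ell_1$ optimal control~\cite{DD}. Lemma~\ref{lem:sim} combines familiar ideas: simulation of machines by piecewise linear recurrences~\cite{SS}, encoding of computations in linear programs and value iteration~\cite{DLR,BKNPS}, and the use of a zero duality gap to turn optimality into feasibility. Related decision problems for linear systems and linear-constraint loops are treated in~\cite{FOPSW,BGOW}. Termination of such loops over the reals from \emph{all} initial states is decidable~\cite{Loops}, whereas~\eqref{eq:normal} fixes the initial condition. Our use of unequal, changing degrees to make undirected averaging act almost in one direction is related to the slow-convergence examples discussed in~\cite{OT}.

\section{Conclusions and Future Directions}
\label{sec:conclusion}

We determined the exact privacy level of iterative consensus with Laplace noise against a curious participant, and how much of it can be computed. On a fixed graph the level can be approximated but not compared with a given budget. On a switching network it cannot be approximated within any constant factor. Both reductions use neighbors of the curious client to impose linear constraints on the cheapest shift of the noise.

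Three questions remain. The first is whether Theorem~\ref{thm:switch} holds for Gaussian noise. The cost of a shift then becomes quadratic, so a correction can be spread cheaply over a long word, and our proof of Lemma~\ref{lem:high} fails. The second is the complexity of approximation on a fixed graph, for which Lemma~\ref{lem:approx} gives no useful time bound. The third is whether exact verification is decidable on trees or on graphs of bounded degree.

\begin{thebibliography}{99}
\small

\bibitem{BKNPS} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez, and M.~Shirmohammadi. On the complexity of value iteration. In \emph{ICALP}, 2019.

\bibitem{BCJSV} G.~Barthe, R.~Chadha, V.~Jagannath, A.~P. Sistla, and M.~Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. In \emph{LICS}, 2020. arXiv:1910.04137.

\bibitem{BKOZ} G.~Barthe, B.~K\"opf, F.~Olmedo, and S.~Zanella-B\'eguelin. Probabilistic relational reasoning for differential privacy. In \emph{POPL}, 2012.

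\bibitem{BGOW} A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine, and J.~Worrell. Termination analysis of linear-constraint programs. arXiv:2509.06752, 2025.

\bibitem{CSV} R.~Chadha, A.~P. Sistla, and M.~Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. In \emph{LICS}, 2021.

\bibitem{CKMP} D.~Chistikov, S.~Kiefer, A.~S. Murawski, and D.~Purser. The big-O problem for labelled Markov chains and weighted automata. In \emph{CONCUR}, 2020.

\bibitem{CL} A.~Condon and R.~J. Lipton. On the complexity of space bounded interactive proofs. In \emph{FOCS}, 1989.

\bibitem{CB} E.~Cyffers and A.~Bellet. Privacy amplification by decentralization. In \emph{AISTATS}, 2022.

\bibitem{Muff} E.~Cyffers, M.~Even, A.~Bellet, and L.~Massouli\'e. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. In \emph{NeurIPS}, 2022. arXiv:2206.05091.

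\bibitem{DD} M.~A. Dahleh and I.~J. Diaz-Bobillo. \emph{Control of Uncertain Systems: A Linear Programming Approach}. Prentice Hall, 1995.

\bibitem{DLR} D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Information Processing Letters}, 8, 1979.

\bibitem{FOPSW} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell. On the decidability of reachability in linear time-invariant systems. In \emph{HSCC}, 2019. arXiv:1802.06575.

\bibitem{HMD} Z.~Huang, S.~Mitra, and G.~Dullerud. Differentially private iterative synchronous consensus. In \emph{WPES}, 2012. arXiv:1207.4262.

\bibitem{MHC} O.~Madani, S.~Hanks, and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147, 2003.

\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice Hall, 1967.

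\bibitem{NTC} E.~Nozari, P.~Tallapragada, and J.~Cort\'es. Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design. \emph{Automatica}, 81, 2017. arXiv:1512.09039.

\bibitem{OT} A.~Olshevsky and J.~N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. \emph{IEEE Transactions on Automatic Control}, 58, 2013.

\bibitem{RWYS} Z.~Ren, L.~Wang, D.~Yuan, and G.~Shi. Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems. arXiv:2601.14725, 2026.

\bibitem{SS} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50, 1995.

\bibitem{Loops} Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.

\bibitem{WMTS} L.~Wang, I.~R. Manchester, J.~Trumpf, and G.~Shi. Initial-value privacy of linear dynamical systems. arXiv:2008.10193, 2020.

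\bibitem{ZK} D.~Zhang and D.~Kifer. LightDP: Towards automating differential privacy proofs. In \emph{POPL}, 2017.

\end{thebibliography}
\end{document}
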